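# Under Gap-ETH, the Weighted Uni-Dimensional Similarities Problem Takes Time $(1/\varepsilon)^{\Theta(m)}$ to Approximate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to a constant in the exponent and subject to standard hypotheses, the time needed to fit $m$ points on a line to weighted distances. For the least absolute value metric, a deterministic algorithm comes within a factor $1+\varepsilon$ of the optimum in time $(540/\varepsilon)^m$ times a polynomial. In $k$ dimensions, and for any fixed positive integer power of the deviations, a randomized algorithm does so in time $(1/\varepsilon)^{O(km)}$ times a polynomial. The latter follows from a general theorem on minimizing sums of losses of polynomial residuals.

We then prove lower bounds for absolute values in every fixed dimension and for least squares on the line. Under the exponential time hypothesis (ETH), exact solution takes time $m^{\Omega(m)}$, even for polynomially bounded integer data. Under Gap-ETH, approximation takes time $(1/\varepsilon)^{\Omega(m)}$ for every sufficiently small fixed $\varepsilon$, and also when $\varepsilon$ decreases regularly with $m$ as far as $1/m$.

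**Keywords:** Weighted similarities, Multidimensional scaling, Approximation scheme, Exponential time hypothesis

## 1. Problem Description

An instance consists of $m$ attributes, with a distance $d_{ij}$ and a weight $w_{ij}$, both nonnegative integers, for each pair $i<j$. Pairs of positive weight are called *edges*. A *placement* $z_1,\ldots,z_m\in\mathbb R^k$ has cost

$$W(z)=\sum_{i<j}w_{ij}\,\bigl|\,d_{ij}-\|z_i-z_j\|\,\bigr|^{\alpha},\qquad(1)$$

where the norm is Euclidean and $\alpha$ is a fixed positive integer. The case $k=\alpha=1$ is the USPAM problem of Ritchey and Thompson, 1990. The case $\alpha=2$ is weighted least squares scaling.

Write $W^*$ for the minimum cost and $L$ for the length of the input. A *$(1+\varepsilon)$-approximation* is a placement of cost at most $(1+\varepsilon)W^*$. Throughout, $1/\varepsilon$ is an integer that is at least 2.

Ritchey and Thompson showed that USPAM is NP-hard and that it can be solved by one linear program for each of $m!/2$ orderings. They expected even good solutions to be expensive. Two questions remain. Can an exact method do essentially better than trying the orderings? And what does a good solution cost?

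The earlier guarantees require special weights. With unit weights, least squares on the line can be solved by dynamic programming over the $2^m$ subsets, see Hubert and Arabie, 1986, and USPAM has a polynomial time $O(\log m)$-approximation, see Dhamdhere, 2004. Anderson, et al., 2025, approximate least squares with additive error when the weights are dense and regular. For general weights it is NP-hard even to decide whether $W^*=0$ (Saxe, 1979). We know of no earlier $(1+\varepsilon)$-approximation for general weights that takes time $2^{O(m)}$.

Sections 3 and 4 give such algorithms. Sections 5 and 6 prove the lower bounds. Together they show that, under Gap-ETH and for the values of $\varepsilon$ in Theorem 4, approximating USPAM takes time $(1/\varepsilon)^{\Theta(m)}$. At $\varepsilon=1/m$ this is already, up to a constant in the exponent, the time needed to try all orderings.

## 2. A Preliminary Result

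LEMMA 1 (Ritchey and Thompson, 1990). Every USPAM instance has an optimal placement at integer locations.

PROOF. Once an ordering is imposed, (1) becomes a linear program. Its constraints consist of differences $z_j-z_i$ and slack columns, so its matrix is totally unimodular, and its right-hand side is integral. ∎

Remark 1. On the line, one can decide whether $W^*=0$ by trying both signs for $z_i-z_j=\pm d_{ij}$ on each edge of a spanning forest. When the edges form a cycle this is the partition problem. Hence, under ETH, no finite ratio can be attained in time $2^{o(m)}\mathrm{poly}(L)$.

## 3. Contraction on the Line

In this section $k=\alpha=1$. We may assume that the edges form a connected graph and, by Remark 1 and Lemma 1, that $W^*\ge1$. By trying all powers of two up to $2W(0)$, we may also assume that we have a number $T$ with $W^*\le T\le2W^*$. Put $\delta=\varepsilon T/m$.

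A *state* is a partition of the attributes into blocks, with the relative locations inside each block prescribed. A state with $s$ blocks is *good* if some placement agreeing with it costs at most $W^*+(m-s)\delta/2$. The state with $m$ blocks is good, and a good state with one block is a $(1+\varepsilon)$-approximation.

We merge blocks in rounds, as in Borůvka's spanning tree algorithm, and choose edges in proportion to weight, as in Karger, 1993.

LEMMA 2. Given a state with $s\ge2$ blocks, put $t=\lceil s/3\rceil$. One can list at most $m^2(24em/(\varepsilon t))^t$ states with $s-t$ blocks, each in polynomial time, so that one of them is good if the given state is good.

PROOF. Let $D(A)$ be the total weight of the edges leaving block $A$. Divide $[0,1)$ into intervals, one of length $w_{ij}/D(A)$ for each such edge, and let $f_A(u)$ be the edge whose interval contains $u$. As $u$ varies, the family $(f_A(u))_A$ takes at most $m^2$ values. We treat each value in turn.

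Join every block $A$ to the block at the other end of $f_A(u)$. Every subgraph of the resulting graph has at most as many edges as vertices, so the graph can be 3-colored greedily. Select $t$ pairwise nonadjacent blocks. For a selected block $A$, write $f_A(u)=\{i,j\}$ with $i\in A$, and merge $A$ into the block of $j$ by prescribing

$$z_i-z_j=\sigma_Ad_{ij}+\nu_A\delta/D(A).$$

List the results for all signs $\sigma_A$ and all integers $\nu_A$ with $\sum|\nu_A|\le5m/\varepsilon$. Their number is at most

$$4^t\binom{5m/\varepsilon+t}{t}\le\Bigl(\frac{24em}{\varepsilon t}\Bigr)^t .$$

Suppose that $z$ shows the given state to be good, so that $W(z)\le2T$. Let $r(f)$ be the absolute deviation of edge $f$ under $z$. An edge leaves at most two blocks, so the mean over $u$ of $\sum_AD(A)\,r(f_A(u))$ is at most $4T$. Fix a $u$ for which this sum is at most $4T$.

For each selected $A$, let $\sigma_A$ be the sign of $z_i-z_j$, and let $\nu_A$ be an integer nearest to $D(A)(z_i-z_j-\sigma_Ad_{ij})/\delta$. Then

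$$\sum|\nu_A|\le4T/\delta+t/2\le5m/\varepsilon.$$

The block of $j$ is not selected. We can therefore meet all the prescriptions by moving each selected block $A$ a distance of at most $\delta/(2D(A))$. Each move raises the cost by at most $\delta/2$, so the new state is good. ∎

THEOREM 1. A $(1+\varepsilon)$-approximation for USPAM can be found deterministically in time $(540/\varepsilon)^m\mathrm{poly}(L)$ and space $\mathrm{poly}(L,\log(1/\varepsilon))$.

PROOF. Apply Lemma 2 recursively, depth first, and return the best placement found. There are $O(\log m)$ rounds. In a round that starts with $s$ blocks,

$$\Bigl(\frac{24em}{\varepsilon t}\Bigr)^t\le\prod_{j=s-t+1}^{s}\frac{72em}{\varepsilon j}.$$

Since $m^m/m!\le e^m$, the number of leaves is at most $m^{O(\log m)}(72e^2)^m\varepsilon^{1-m}$, and $72e^2<533$. All the numbers that occur have length polynomial in $L$ and $\log(1/\varepsilon)$. ∎

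## 4. Polynomial Residuals and Higher Dimensions

In the plane, one distance no longer determines the relative location of two blocks up to a finite choice, so a different method is needed. We replace the objective function by a few random polynomials.

Random sketches have been combined with solvers for polynomial systems before, notably by Ban, et al., 2019, who use the stable sketches of Indyk, 2006. Laplace transforms appear in the sketches of Cohen, 2017. The difficulty here is that (1) contains about $m^2/2$ square roots, whereas we can afford only $O(km)$ variables. Lemma 3 removes the square roots.

Let $p$ be a fixed positive integer. A *loss of order $p$* is a continuous function $\varphi:\mathbb R\to[0,\infty)$ with $\varphi(0)=0$, nondecreasing in $|v|$ on each half-line, such that

$$\varphi(v)\le\varphi(-3v),\qquad\varphi((1+\mu^2)v)\le(1+\mu)^p\varphi(v)\qquad(2)$$

for all $v$ and all $0<\mu\le1$. For $y>0$ the set $\{\varphi\le y\}$ is either $\mathbb R$ or an interval whose endpoints have opposite signs and differ in size by a factor of at most 3.

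The loss is *computable* if, given rational $y,\theta>0$, one can in polynomial time tell which case holds and approximate the endpoints within a factor $1+\theta$. Powers of $|v|$, Huber's loss and truncated squares are examples. Constants in this section may depend on $p$.

LEMMA 3. Let $\varphi$ be a computable loss of order $p$, let $0<\eta<1/2$ be rational, and let $I=2/\delta$ be a positive integer. In time polynomial in $I$, $1/\eta$ and the length of the data, one can find nonnegative polynomials $q_1,\ldots,q_I$ of degree $O(\eta^{-3})$ such that, for all $v$,

$$(1-\eta)\min(\varphi(v),2)-\delta\;\le\;\delta\sum_{i=1}^I\bigl(1-e^{-q_i(v)}\bigr)\;\le\;(1+\eta)\varphi(v).$$

PROOF. Let $\mu$ be a sufficiently small constant multiple of $\eta$, and put $\theta=\mu^2$. Choose $D=O(\theta^{-1}\log(1/\theta))$ so that $(1-\theta/5)^{2D}\le\theta/64^p$.

Consider $y=i\delta$. If $\{\varphi\le y\}=\mathbb R$, put $q_i=0$. Otherwise let $[-a,b]$ be a rational interval obtained by moving the endpoints outward by factors of at most $1+\theta$. Then $1/4\le a/b\le4$. Put

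$$\ell(v)=\frac{2v+a-b}{a+b},\qquad q_i(v)=\Bigl(\frac{5v}{a+b}\Bigr)^{2p}\ell(v)^{2D},\qquad\gamma=\max\Bigl(\frac vb,-\frac va\Bigr).$$

We have $\gamma\le5|v|/(a+b)\le4\gamma$. Also $\pm\ell(v)=1+c(\gamma-1)$ for some $c\in[2/5,8/5]$, where the sign is that of $v$. It follows that

* if $\gamma\ge1+\theta$, then $q_i(v)\ge(1+2\theta/5)^{2D}\ge1/\theta$;
* if $\gamma\le1-\theta/2$, then $|\ell(v)|\le1-\theta/5$ and $q_i(v)\le\theta(\gamma/2)^{2p}$.

Write $f=\varphi(v)$. If $y<(1+\mu)^{-2p}f$, two applications of (2) show that $\varphi(v/(1+\theta)^2)>y$. Hence $\gamma\ge1+\theta$ and $1-e^{-q_i(v)}\ge1-\theta$. Counting these indices $i$ shows that the middle expression in the lemma is at least

$$(1-\theta)(1+\mu)^{-2p}\min(f,2)-\delta.$$

Now suppose that $y\ge(1+\mu)^pf$ and $q_i\ne0$. Then $(1+\theta)v\in[-a,b]$, so $\gamma\le1-\theta/2$. By (2) with $\mu=1$, we also have $2^jv\in[-a,b]$ whenever $2^{jp}f\le y$, so $\gamma\le2(f/y)^{1/p}$. Thus $q_i(v)\le\theta(f/y)^2$.

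Since $\sum_{i\ge x}i^{-2}\le2/x$ for $x>0$, these indices contribute at most $2\theta f$. The indices with $y<(1+\mu)^pf$ contribute at most $(1+\mu)^pf$. The choice of $\mu$ gives both bounds. ∎

We use four published results.

**(A)** A family of $s\ge n$ polynomials of degree at most $\Delta$ in $n$ variables has at most $(8e\Delta s/n)^n$ sign vectors (Warren's bound, see Goldberg and Jerrum, 1995).

**(B)** Suppose a family of events induces at most $\Pi$ patterns on any $2s$ points, where $s\ge2/\eta^2$. In $s$ independent trials, every event has frequency within $\eta$ of its probability, except with probability $4\Pi e^{-\eta^2s/8}$ (Vapnik and Chervonenkis, 1971).

**(C)** For $s>n$ integer polynomials of degree at most $\Delta$, with $\Delta\ge2$, a real algebraic point realizing each sign vector can be found in $s(s/n)^n\Delta^{O(n)}$ arithmetic operations. The bit lengths grow by a factor of at most $\Delta^{O(n)}\mathrm{poly}(s)$ (Basu, et al., 1998, and 2006, Chapter 13).

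**(D)** If an integer polynomial of degree four in $n$ variables, with $\tau$-bit coefficients, is positive on the closed ball of radius $2^\tau$ about the origin, then it is at least $2^{-\tau2^{O(n)}}$ there (Jeronimo, et al., 2013).

THEOREM 2. Let $F(x)=\sum_{j=1}^N\varphi_j(P_j(x))$, where the $P_j$ are rational polynomials of bounded degree in $n$ variables and the $\varphi_j$ are computable losses of order $p$. Let $T>0$ be rational, and let $L$ be the length of these data. In time $(1/\varepsilon)^{O(n)}\mathrm{poly}(L)$ a randomized algorithm lists real algebraic points so that, with probability at least $2/3$, every $x$ with $F(x)\le T$ has a listed point $x'$ with $F(x')\le F(x)+\varepsilon T$.

PROOF. Divide the losses by $T$, so that $T=1$. Put $\eta=\varepsilon/100$, and let $\delta$ be a power of $1/2$ between $\eta/(2N)$ and $\eta/N$. Let $q_{ji}$ be the polynomials that Lemma 3 gives for $\varphi_j$, and put

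$$h_{ji}(x)=1-e^{-q_{ji}(P_j(x))},\qquad G(x)=\delta\sum_{j,i}h_{ji}(x).$$

Then

$$(1-\eta)\sum_j\min\bigl(\varphi_j(P_j(x)),2\bigr)-\eta\le G(x)\le(1+\eta)F(x).\qquad(3)$$

Form a random polynomial $Z$ by adding up the terms $q_{ji}(P_j(x))$, keeping each one independently with probability $\delta$. It is nonnegative and has degree at most $\Delta=O(\eta^{-3})$, however large $N$ is. By independence,

$$M(x):=\mathbb E\,e^{-Z(x)}=\prod_{j,i}(1-\delta h_{ji}(x)),$$

and therefore

$$e^{-G(x)/(1-\delta)}\le M(x)\le e^{-G(x)}.\qquad(4)$$

Draw independent copies $Z_1,\ldots,Z_s$. Apply (A) and (B) to the events $\{Z(x)\le\tau\}$, which are indexed by $(x,\tau)\in\mathbb R^{n+1}$. For a suitable $s=O(n\eta^{-3})$, all their frequencies are within $\eta$ of their probabilities, with probability at least $2/3$. Assume that this happens. Integrating against $e^{-\tau}d\tau$ over $\tau\ge0$ gives

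$$\Bigl|\frac1s\sum_{l=1}^se^{-Z_l(x)}-M(x)\Bigr|\le\eta\quad\text{for all }x.$$

Use (C) to list a point for each sign vector of the polynomials $Z_l-r\eta$, where $1\le l\le s$ and $1\le r\le\eta^{-2}$. There are $O(n\eta^{-5})$ such polynomials, so the time is as stated.

Let $F(x)\le1$, and let $x'$ be the listed point with the same sign vector as $x$. Then $|e^{-Z_l(x)}-e^{-Z_l(x')}|\le\eta$ for all $l$, so $M(x')\ge M(x)-3\eta$. By (3) and (4),

$$M(x)\ge e^{-F(x)-3\eta}\ge1/3.$$

Hence $M(x')\ge(1-9\eta)M(x)$, and (4) gives $G(x')\le F(x)+13\eta$. By (3),

$$\sum_j\min\bigl(\varphi_j(P_j(x')),2\bigr)\le F(x)+16\eta<2.$$

No term of this sum is truncated, so it equals $F(x')$. ∎

THEOREM 3. For fixed $\alpha$ and any $k$, a randomized algorithm finds a $(1+\varepsilon)$-approximation for (1), with real algebraic coordinates, in time $(1/\varepsilon)^{O(km)}\mathrm{poly}(L)$ and with probability at least $2/3$.

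PROOF. Put $n=km$ and $P_{ij}(z)=\|z_i-z_j\|^2-d_{ij}^2$. For a distance $d$, define $\rho_d(0)=0$ and otherwise $\rho_d(v)=|v|/\kappa(v)$, where

$$\kappa(v)=d+\sqrt{d^2+v}\quad(v\ge-d^2),\qquad\kappa(v)=\sqrt{|v|}\quad(v<-d^2).$$

The term of (1) for the edge $\{i,j\}$ is $w_{ij}\rho_{d_{ij}}(P_{ij}(z))^\alpha$. We check that $w\rho_d^\alpha$ is a computable loss of order $2\alpha$.

The set $\{\rho_d\le t\}$ has right endpoint $t(2d+t)$. Its left endpoint is $-t(2d-t)$ for $t\le d$, and $-t^2$ for $t\ge d$. This gives computability and the first part of (2).

For the second part, let $v'=(1+\mu^2)v$. We claim that $\kappa(v)\le(1+\mu)\kappa(v')$. This follows from monotonicity unless $-d^2\le v<0$. In that range

$$d^2+v\le\max(0,d^2+v')+\mu^2d^2,$$

so $\kappa(v)\le\kappa(v')+\mu d$, while $\kappa(v')\ge d$. The claim follows, and it gives $\rho_d(v')\le(1+\mu)^2\rho_d(v)$.

It remains to choose $T$. Use (C) to look for a zero of $\Psi=\sum P_{ij}^2$, summed over the edges. If there is one, return it.

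Otherwise, note that a placement of cost at most $W(0)$ gives each edge a length of at most $d_{ij}+W(0)$. After its connected components are translated, it lies in a ball of radius $2^{\mathrm{poly}(L)}$. Applying (D) to $\Psi$ on this ball shows that $W^*\ge2^{-\Lambda}$, with $\Lambda=2^{O(n)}\mathrm{poly}(L)$.

Apply Theorem 2, with $\varepsilon/4$, for every power of two $T$ between $2^{-\Lambda}$ and $2W(0)$. One of these lies in $[W^*,2W^*]$, and with probability at least $2/3$ its list contains a placement of cost at most $(1+\varepsilon/2)W^*$. Evaluate every listed placement to within $\varepsilon2^{-\Lambda}/4$ and return the best. ∎

Remark 2. Theorem 2 is not confined to distances. With the same losses $\rho_d$ it applies to robust phase retrieval, $\sum_j\bigl||\langle a_j,x\rangle|-d_j\bigr|$, in time polynomial in the number of measurements.

## 5. The Satisfiability Problem

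Consider 3-CNF formulas with $n$ clauses in which each variable occurs at most $B$ times. We use the following standard forms of two hypotheses.

**ETH** (Impagliazzo, et al., 2001). For some $B$ and $c_0>0$, satisfiability of such formulas cannot be decided in time $O(2^{c_0n})$.

**Gap-ETH** (Dinur, 2016; Manurangsi and Raghavendra, 2017). For some $B$ and $c_0,\gamma>0$, time $O(2^{c_0n})$ does not suffice to distinguish the satisfiable formulas from those in which every assignment falsifies at least $\gamma n$ clauses.

Our reduction must store about $b$ bits in each attribute, where $b$ is proportional to $\log(1/\varepsilon)$. The idea of storing an assignment in permutations is due to Socała, 2016, who proved a factorial lower bound for channel assignment. His reduction checks consistency with exponentially large numbers, which would leave us almost no gap. We check it locally instead. The grouping and coloring below are in the spirit of Cygan, et al., 2017, and the next lemma is a form of the leftover hash argument.

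LEMMA 4. Let $h$ be a prime and $Q=h^4$. Let $v_1,\ldots,v_t$ be distinct nonzero vectors of $\mathbb F_h^4$, with $t\le Q/2$. For any $c_1,\ldots,c_t\in\mathbb F_h$ there are distinct vectors $u_1,\ldots,u_t$ with $\langle u_i,v_i\rangle=c_i$.

PROOF. Otherwise, by Hall's theorem, there is a set $J$ of indices whose hyperplanes together contain fewer than $|J|$ vectors. Then $|J|>h^3$, and the set $X$ of vectors outside these hyperplanes has $|X|>Q/2$.

Let $\pi(v)$ be the probability that two independent uniform elements of $X$ have the same inner product with $v$. The mean of $\pi(v)$ over all $v$ is at most $1/h+1/|X|$. We always have $\pi(v)\ge1/h$. For $i\in J$ the value $c_i$ is missed, so

$$\pi(v_i)\ge1/(h-1)\ge1/h+1/h^2.$$

Thus $|J|/(Qh^2)<2/Q$, and $|J|<2h^2\le h^3$, a contradiction. ∎

A *pool system* has an odd parameter $Q\ge3$ and a range $S\ge Q$. Each pool $A$ has $Q$ left points $x_{Au}$ and $Q$ right points $y_{Au}$. It also has a shift $\sigma_A$ and an arithmetic progression $\Pi_A$ of $Q$ integers, with difference $g_A\ge3$. Both $\Pi_A$ and $\Pi_A+\sigma_A$ lie in $[1,S-1]$, the second entirely to the right of the first.

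To *arrange* $A$ is to place its left points bijectively on $\Pi_A$ and to put $y_{Au}=x_{Au}+\sigma_A$.

Certain pairs of left points, and certain pairs of right points, are called *conflicts*. The two points of a conflict belong to different pools, and each pool has conflicts with at most $S/Q$ others. A conflict is *violated* if its points coincide.

LEMMA 5. There is a constant $C_0$, depending only on $B$, with the following property. Given a formula and an integer $b\ge1$ with $n\ge2^{C_0b}$, one can in polynomial time either show that the formula is unsatisfiable or construct a pool system, with $S\le2^{C_0b}$ and at most $360n/b$ points, such that:

(a) if the formula is satisfiable, all the pools can be arranged with no violated conflict;

(b) if all but $V$ pools can be arranged with no violated conflict among them, some assignment falsifies at most $SV$ clauses.

PROOF. Choose a prime $h$ between $8^b$ and $2\cdot8^b$, and put

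$$Q=h^4,\quad Q'=\lfloor Q/2\rfloor,\quad K=2b(B+1),\quad R=2KQ^2,\quad S=6R.$$

We choose $C_0$ so that $n\ge(B+2)R^4$. An *occurrence* is a clause together with one of its variables. There are at most $3n$ occurrences.

*Types.* Give each clause a location $r\in\{1,\ldots,R\}$ and each variable a location $r'\in\{3R+1,\ldots,4R\}$. Each occurrence then has a type $(r,r')$.

If the locations are independent and uniform, the number of occurrences of a given type has mean at most $3n/R^2$. An occurrence shares its clause or its variable with at most $B+1$ others, so the variances of these numbers sum to at most $3n(B+2)\le(3n/R^2)^2$. The method of conditional expectations therefore finds locations for which every type has at most $6n/R^2$ occurrences.

*Words.* Cut the occurrences of each type into *words* of at most $b$ occurrences, with at most $7n/(bR^2)$ words of each type. Two words are *adjacent* if they contain occurrences of the same clause or of the same variable. A word has at most $K/2$ neighbors.

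Color the words successively from $\{1,\ldots,K\}$. Among the colors not used on the neighbors of a word, take one that has been used least within its type. At least $K/2$ colors are always available, so at most $15n/(bKR^2)$ words have any given type and color. Give these words serial numbers.

*Pools.* For a word of type $(r,r')$ and color $\kappa$, put

$$g=KQ+\kappa,\qquad i=\lfloor(r-1)/g\rfloor\bmod Q',\qquad r_0=r-ig.$$

Call $i$ the *slot* of the word. Words belong to the same pool when they have the same $r_0$, the same $r'-r$, the same color and the same serial number. Distinct words of a pool have distinct slots. The pool has progression $\{r_0+jg:0\le j<Q\}\subseteq[1,2R]$ and shift $r'-r$, which lies strictly between $2R$ and $4R$.

For each color, $r_0$ takes at most $g\lceil R/(Q'g)\rceil\le2R/Q'$ values. The number of pools is therefore at most

$$\frac{2R}{Q'}\cdot2R\cdot K\cdot\frac{15n}{bKR^2}\le\frac{180n}{bQ}.$$

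Each pool has $2Q$ points, which gives the stated count.

Progressions of different colors have at most one term in common, even after they are shifted. Indeed, suppose that $j(KQ+\kappa)=j'(KQ+\kappa')$ with $0<j,j'<Q$. Then $|j-j'|KQ<KQ$, so $j=j'$ and $\kappa=\kappa'$.

*Conflicts.* A *reading* of a word is an assignment to the variables of its clauses that satisfies those clauses. If some word has no reading, the formula is unsatisfiable. Otherwise fix a map from $\mathbb F_h$ onto the readings of each word, which is possible because there are at most $7^b$ of them.

Index the points of each pool by $u\in\mathbb F_h^4$, and give the slots distinct nonzero vectors $v_i$. The index $u$ *proposes*, for the word in slot $i$, the reading that corresponds to $\langle u,v_i\rangle$.

Consider adjacent words in pools $A$ and $A'$. They have different colors, so $A\ne A'$.

* If the words contain occurrences of the same clause, and the readings proposed by $u$ and $u'$ disagree on a variable of that clause, make $\{x_{Au},x_{A'u'}\}$ a conflict.
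* If they contain occurrences of the same variable, and these readings disagree on it, make $\{y_{Au},y_{A'u'}\}$ a conflict.

A pool has conflicts with at most $KQ/4\le S/Q$ others.

To prove (a), take a satisfying assignment. By Lemma 4, each pool can be arranged so that the point $x_{Au}$ at the location $r$ of each word proposes the reading given by that assignment. The points of a conflict can coincide only at the unique common term of their two progressions. This term is the location of the clause or variable that produced the conflict. The points placed there propose readings that agree, so no conflict is violated.

To prove (b), give each word of an arranged pool the reading proposed by the point at its location. Since no conflict is violated, all these words that contain an occurrence of a given variable agree on its value. Assign it that value, and assign the other variables arbitrarily.

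If all the occurrences of a clause lie in arranged pools, their readings agree on the variables of the clause, so the clause is satisfied. Each of the other $V$ pools contains at most $Q'b\le S$ occurrences. ∎

## 6. Conversion of the Satisfiability Problem into Similarities Problems

The next two lemmas have the same conclusion. In it, $C\ge C_0$ depends only on $B$, and $1/\gamma$ is a positive integer.

**(∗)** Given the pool system of Lemma 5, with $n\ge2^{Cb}$, one can in time polynomial in $n/\gamma$ construct a number $W_1>0$ and an instance with at most $Cn/b$ attributes and data at most $(n/\gamma)^C$. If the formula is satisfiable, then $W^*\le W_1$. If every assignment falsifies at least $\gamma n$ clauses, then $W^*>(1+\gamma^22^{-Cb})W_1$.

Both constructions use a *ruler*. It consists of marks $0,\ldots,S$, with marks $t$ and $t'$ joined by an edge of distance $|t-t'|$ and large weight $H$. Pairs that are not mentioned have weight zero.

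LEMMA 6. Statement (∗) holds for $\alpha=1$ in every dimension $k$.

PROOF. We begin on the line. With the marks in their places, an arrangement with no violated conflict is described by the following constraints on integer locations.

* Each point is at distance between $1$ and $S$ from every mark outside its progression. These marks include $0$ and $S$.
* Two left points of one pool, or the two points of a conflict, are at distance between $1$ and $S$.
* The points $x_{Au}$ and $y_{Au}$ are at distance exactly $\sigma_A$.

There are $O(Sn)$ constraints, at most one for each pair, and each has the form $d'\le|z-z'|\le d''$.

Give every point and every mark a twin, joined to it by an edge of distance $0$ and weight $H$. Represent a constraint by two edges of weight one: an edge of distance $d'$ between its two members, and an edge of distance $d''$ between their twins. When twins coincide, these two edges cost

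$$d''-d'+2\,\mathrm{dist}\bigl(|z-z'|,[d',d'']\bigr).$$

Put $W_0=\sum(d''-d')=O(S^2n)$, $H=W_0+n$ and $\Gamma=\gamma n/S$. A satisfiable formula gives a placement in $[0,S]$ of cost $W_0$.

Now suppose that every assignment falsifies at least $\gamma n$ clauses, and take an integer optimum by Lemma 1. If it deviates on an edge of weight $H$, it costs at least $W_0+\Gamma$. Otherwise the twins coincide and, after a rigid motion, the marks are in their places. If $V$ constraints are violated, the cost is at least $W_0+2V$. Discard one pool involved in each violated constraint. Lemma 5(b) gives $V\ge\Gamma$. Thus every placement on the line costs at least $W_0+\Gamma$.

We next exclude any real gain from leaving the line. Let $D_i$ be the total weight of the edges of positive distance at attribute $i$. Put

$$D=\sum_iD_i=O(S^4n),\qquad\lambda=\lceil DS/\Gamma\rceil.$$

Add two *poles*, joined by an edge of distance $S$ and weight $\lambda D$. Join attribute $i$ to each pole by an edge of distance $0$ and weight $\lambda D_i$. In the satisfiable case, placing the poles at $0$ and $S$ gives cost $W_1=W_0+\lambda DS$.

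In the other case, take any placement in $\mathbb R^k$. Let $s$ be the distance between the poles, and let $a_i$ be the distance of attribute $i$ from a line through them. The distances from $i$ to the poles sum to at least

$$\sqrt{s^2+4a_i^2}\ge\sqrt{S^2+4a_i^2}-|S-s|.$$

The edge between the poles costs $\lambda D|S-s|$, which pays for the last term. Projection onto the line does not lengthen an edge of distance zero, so it raises the cost of the old edges by at most $\sum D_ia_i$. Finally, by Cauchy–Schwarz,

$$\lambda\sqrt{S^2+4a_i^2}-a_i\ge S\sqrt{\lambda^2-1/4}\ge\lambda S-S/(4\lambda).$$

The total cost is therefore at least

$$W_0+\Gamma+\lambda DS-DS/(4\lambda)\ge W_1+3\Gamma/4.$$

Since $W_1=O(S^{11}n/\gamma)$, statement (∗) follows for a large enough $C$. ∎

For least squares we use the fact that equal distances are best fitted by equally spaced points, in any order, see de Leeuw and Stoop, 1984.

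LEMMA 7. Statement (∗) holds for $\alpha=2$ and $k=1$.

PROOF. Put $M=720S^4/\gamma$ and $\lambda=96M^2S^3$. For now regard the marks as fixed in their places.

Give each point $z$ a companion $z^+$, intended to lie at $z+1$. There are then $N\le720n$ points and companions. They fall into *groups* of size $Q$, four for each pool, and each group has an intended progression. Call a placement *proper* if every pool is arranged and every companion is where it is intended to be.

Consider a group whose progression has difference $g$ and middle term $c$. Join each two of its members by an edge of distance $g(Q+1)/2$, and join each member to mark $c$ by an edge of distance $0$. For a fixed ordering, the sum of the squared deviations is a quadratic with Hessian at least twice the identity. Half its derivative in the coordinate $z_j$ of rank $j\in\{0,\ldots,Q-1\}$ is

$$(Q+1)\bigl(z_j-c-g(j-(Q-1)/2)\bigr).$$

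So the sum is at least $E_0+\|z-z^\circ\|^2$, where $z^\circ$ places the group on its progression in the same order. The value $E_0=O(Q^2S^2)$ is attained by every such $z^\circ$.

Give these edges weight $\lambda$. Add *links*, also of weight $\lambda$, of distance $\sigma_A$ between $x_{Au}$ and $y_{Au}$ and of distance $1$ between $z$ and $z^+$. If all the groups lie bijectively on their progressions, the placement is proper exactly when no link deviates, because $g\ge3$.

Next take any two groups between which there is a conflict. For each pair $z,z'$ from these groups add *repelling* edges of distance $M$, as follows.

* If the pair is a conflict, add $\{z,z'\}$ with weight two.
* Otherwise add $\{z^+,z'\}$ and $\{z,z'^+\}$ with weight one.

The repelling edges at any point or companion have total weight at most $2S$. Let $\Omega$ be their total weight, and let $Y$ be the weighted sum of their lengths in a placement. They cost $M^2\Omega-2MY$, plus the weighted sum of their squared lengths.

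In a proper placement, the sum of $|z-z'+1|+|z-z'-1|$ over all the pairs just considered is a constant $Y_0$. For an integer $t$, the quantity $|t+1|+|t-1|-2|t|$ equals $2$ if $t=0$ and vanishes otherwise. Hence a proper placement with $V$ violated conflicts has

$$Y=Y_0-2V.$$

Put $W_0=\lambda\sum E_0+M^2\Omega-2MY_0$, the sum being over the groups. A satisfiable formula gives cost at most $W_1=W_0+720nS^3$.

Now suppose that every assignment falsifies at least $\gamma n$ clauses, and let $z$ be any placement. Round each group to $z^\circ$, and put $a_i=|z_i-z_i^\circ|$.

Let $P$ be the number of pools in which a link deviates under $z^\circ$. For such a link $\{i,j\}$, with deviation $r$ under $z$, we have $|r|+a_i+a_j\ge1$ and so $r^2+a_i^2+a_j^2\ge1/3$. Consequently the edges of weight $\lambda$ cost at least

$$\lambda\Bigl(\sum E_0+\tfrac12\sum a_i^2+P/6\Bigr).$$

Rearranging those $P$ pools turns $z^\circ$ into a proper placement. It moves at most $4QP$ points and companions, each by at most $S$. By Lemma 5(b), the result has $V\ge\gamma n/S$ violated conflicts. Therefore

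$$Y(z)\le Y_0-2V+2S\sum a_i+8S^3P,$$

and

$$W(z)\ge W_0+4MV+\sum_i\Bigl(\frac\lambda2a_i^2-4MSa_i\Bigr)+\Bigl(\frac\lambda6-16MS^3\Bigr)P.$$

Each term of the sum over $i$ is at least $-1$, and the last term is nonnegative. Since $4MV\ge2880nS^3$, we obtain $W(z)\ge W_1+1440nS^3$.

Finally, release the marks. In a placement of cost at most $2W_1$, every edge of the ruler deviates by at most $\tau=\sqrt{2W_1/H}$. For small $\tau$, a rigid motion then puts every mark within $\tau$ of its place. If $H$ is a large enough polynomial in $n/\gamma$, moving the marks exactly into place raises the cost by less than $1$. Since $W_1=O(S^{14}n/\gamma^2)$, statement (∗) follows. ∎

THEOREM 4. Let either $\alpha=1$ and $k$ be any fixed dimension, or $\alpha=2$ and $k=1$.

(a) Under ETH there is a $c>0$ such that no algorithm finds an optimal placement, or even a $(1+m^{-7})$-approximation, in time $m^{cm}\mathrm{poly}(L)$. This holds for data bounded by a fixed polynomial in $m$.

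(b) Under Gap-ETH there are $c,\varepsilon_0>0$ such that, for every fixed $\varepsilon\le\varepsilon_0$, no algorithm finds a $(1+\varepsilon)$-approximation in time $(1/\varepsilon)^{cm}\mathrm{poly}(L)$. The same holds for every polynomial time computable function $\varepsilon(m)$ that satisfies $1/m\le\varepsilon(m)\le\varepsilon_0$ and $\varepsilon(m+1)\ge\varepsilon(m)/2$ for large $m$.

If the hypotheses hold for randomized algorithms, so do the conclusions.

PROOF. When $\gamma^22^{-Cb}\ge2\varepsilon$, a $(1+\varepsilon)$-approximation distinguishes the two cases of (∗). Evaluating its cost takes time polynomial in its length, which affects only the value of $c$. We may pad an instance with attributes that have no edges.

(a) Take $\gamma=1/n$, $b=\lfloor(\log_2n)/C\rfloor$ and $m=\lceil Cn/b\rceil$. For large $n$ we have $\gamma^22^{-Cb}\ge n^{-3}\ge2m^{-7}$, and $m\log m=O(n)$. The supposed algorithm would decide satisfiability in time $2^{O(cn)}\mathrm{poly}(n)$. This contradicts ETH when $c$ is small.

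(b) Take $\gamma$ from Gap-ETH, decreasing it so that $1/\gamma$ is an integer, and put

$$\varepsilon_0=\min(2^{-2C},\gamma^4/4),\qquad b(m)=\Bigl\lfloor\frac{\log_2(1/\varepsilon(m))}{2C}\Bigr\rfloor .$$

For large $m$ we have $1\le b(m)\le2b(m-1)$. Given a large $n$, choose the least $m$ with $m\,b(m)\ge Cn$, and write $b=b(m)$ and $\varepsilon=\varepsilon(m)$. Then $mb<4Cn$, and

$$2^{Cb}\le\varepsilon^{-1/2}\le\sqrt m\le n.$$

So (∗) applies and yields at most $m$ attributes. Moreover $\gamma^22^{-Cb}\ge\gamma^2\sqrt\varepsilon\ge2\varepsilon$. Since $\log_2(1/\varepsilon)\le4Cb$, the supposed algorithm runs in time $2^{16cC^2n}\mathrm{poly}(n)$. This contradicts Gap-ETH when $c$ is small.

The reductions are deterministic, which gives the last assertion. ∎

## 7. Conclusions

Under ETH, the $m!/2$ linear programs of Ritchey and Thompson are optimal up to a constant in the exponent. The subset recursion for least squares with unit weights likewise has no single-exponential counterpart for general weights. Approximate solutions are cheaper. In every fixed dimension, time $(1/\varepsilon)^{O(m)}\mathrm{poly}(L)$ suffices for a randomized algorithm. Under the randomized form of Gap-ETH this cannot be improved, beyond the constant in the exponent, for the objectives and accuracies of Theorem 4.

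Several questions remain open. Our lower bound for least squares is proved only on the line. Both reductions use unequal weights, so they do not settle the exact complexity of USPAM with unit weights. Theorem 3 is randomized, and the constants in all our bounds are too large for practical use.
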